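# Sharp Task-Diversity Thresholds for Task Retrieval and Learning on Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pretrained on $K$ random Markov chains may answer a prompt by retrieving one of these chains or by estimating the transition rule from the prompt. Li et al. (2026) proved that the second behavior occurs when $K$ is exponential in the sequence length. We determine the error of the finite-prior Bayes predictor, up to constant factors, for every prompt and every $K\ge2$, for any fixed alphabet and Markov order. On typical prompts of length $n$, retrieval gives way to learning at $K\asymp n^{d/2}$, where $d$ is the number of free transition probabilities. For binary first-order chains, the exponential condition can be deleted: under the prompt assumption of Li et al., the error is $O(K^{-1/3}+1/n)$, and the exponent $1/3$ is optimal. For loss minimizers over constrained classes, trained at length $T$, we replace their requirement $K\gtrsim T^22^T$ by $K\gg nT$, and by $K\gg(nT)^{d/2}$ in general. We show that this condition is necessary for a guarantee that covers every class containing the uniform-prior Bayes predictor.

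## 1. Introduction

Pretrained transformers (PTs) can adapt to a task described only in their prompt, an ability known as *in-context learning* (ICL) (Brown et al., 2020). It has two modes (Pan et al., 2023; Lin & Lee, 2024). In *task retrieval*, the prompt selects a task seen in pretraining. In *task learning*, the rule is estimated from the prompt. Mixtures of Markov chains display both modes, and experiments show that the number $K$ of pretraining chains controls which one appears (Park et al., 2025; Lepage et al., 2025).

Li et al. (2026) gave a theory of this phenomenon. For binary chains, their Theorem 3 shows that the Bayes predictor is close to the empirical Markov predictor on a prompt of length $n$, provided $K\gtrsim n^22^n$. Their Theorem 4 gives a similar conclusion for a constrained loss minimizer trained at length $T$, provided $K\gtrsim T^22^T$. Neither theorem has a converse. Their experiments already show task learning with $T=128$ and $K$ in the hundreds. This gap raises the following question:

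*How many pretraining tasks does task learning require, and how large is the error for a given prompt and a given number of tasks?*

### 1.1. Main Contributions

We treat chains of order $m$ on $S$ states, which have $d=S^m(S-1)$ free parameters.

- We find the order of the expected posterior mass outside the best-matching task. This gives a necessary and sufficient condition for retrieval, with no likelihood-gap assumption (Theorem 1).
- Our main result gives matching upper and lower bounds on the task-learning error for every prompt and every $K\ge2$ (Theorem 2). It strengthens Theorems 3 and 5(ii) of Li et al. and removes their conditions on $K$.
- We prove the sharp polynomial form of their Theorem 4 on constrained minimizers (Theorem 3).
- We derive the exact exponents for typical and worst-case prompts, for all $S$ and $m$ (Theorem 4).

### 1.2. Related Work

**Transformers on Markov data.** Edelman et al. (2024) study how transformers learn to estimate Markov chains in context. Park et al. (2025), Lepage et al. (2025) and Gibson et al. (2026) examine the competition between memorizing and generalizing solutions. Yan et al. (2026) relate the two modes to the geometry of hidden states. Our model and questions come from Li et al. (2026). We also use their idea of passing through the uniform-prior predictor, and their excess-loss comparison for constrained minimizers.

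**Task diversity in ICL.** Raventós et al. (2023) compared transformers with finite-prior and continuous-prior predictors in linear regression and observed a diversity threshold. Lu et al. (2025) derive such a transition for linear attention.

**Importance sampling.** The finite-prior predictor is a self-normalized importance sampling estimator whose proposal is the prior. Agapiou et al. (2017) and Chatterjee & Diaconis (2018) give general sample-size criteria. For posteriors concentrating at a nondegenerate interior point, the sample-size scale $n^{d/2}$ and the large-$K$ variance of order $n^{d/2-1}/K$ are known (Schillings et al., 2020; Sanz-Alonso & Wang, 2021). Dragomir et al. (2026) analyze related weighted averages in optimization.

Our bounds agree with these scales. They are two-sided at every finite $K$, including when the weights collapse. They are also uniform over likelihoods that are flat in some directions or maximized on the boundary, and such likelihoods determine the worst-case exponents. The parameter $\beta$ below is modeled on the freezing temperature of the random energy model (Derrida, 1981).

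**Notation.** We write $[S]=\{1,\dots,S\}$ and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The positive constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $S$ and $m$ unless stated otherwise. They never depend on $n$, $T$, $K$ or the prompt.

## 2. Problem Setup

**Markov chain model.** Fix $S\ge2$ and $m\ge1$, and put $d=S^m(S-1)$. A task is a transition tensor $P=(P_{v,i})_{v\in[S]^m,\,i\in[S]}$. Tasks form a product of simplices $\Theta$ of dimension $d$. The first $m$ tokens have a fixed law $\mu$ with smallest mass $\mu_{\min}>0$.

For a prompt $s\in[S]^n$ with $n>m$, let $N_{v,i}$ count the occurrences of context $v$ followed by token $i$. Put $N_v=\sum_iN_{v,i}$ and $N=\sum_vN_v=n-m$. Then
$$\mathbb P(s\mid P)=\mu(s_{1:m})\prod_{v,i}P_{v,i}^{N_{v,i}}.$$
The current context is $u=s_{n-m+1:n}$. The empirical tensor is $\hat P_{v,i}=N_{v,i}/N_v$, with $\hat P_{v,i}=1/S$ when $N_v=0$.

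**Definition 1** (Pretraining tasks)**.** *Let $\Pi$ be the uniform distribution on $\Theta$. The tasks $P^{(1)},\dots,P^{(K)}$, with $K\ge2$, are independent draws from $\Pi$. Set*
$$\rho_K(s)=\frac1K\sum_k\mathbb P(s\mid P^{(k)}),\qquad \rho(s)=\int\mathbb P(s\mid P)\,\Pi(dP).$$

**Pretraining and ICL.** A predictor $g$ maps prompts to probability vectors on $[S]$. For $m\le\hat T<T$, its pretraining loss is
$$\mathcal L(g)=\frac1{T-\hat T}\sum_{\ell=\hat T}^{T-1}\mathbb E_{s\sim\rho_K}\big[-\log g_{s_{\ell+1}}(s_{1:\ell})\big].$$
The next-token laws of $\rho_K$ and $\rho$ are
$$f^*_{K,j}(s)=\sum_k\alpha_kP^{(k)}_{u,j},\quad \alpha_k=\frac{\mathbb P(s\mid P^{(k)})}{K\rho_K(s)},\qquad\text{and}\qquad f^*_{\mathrm{unif},j}(s)=\frac{N_{u,j}+1}{N_u+S}.$$
The finite-prior Bayes predictor $f_K^*$ minimizes $\mathcal L$.

## 3. Main Results

Fix a prompt $s$ and a token $j$. For $b\ge0$, define
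$$V(b)=\prod_{v}\frac{\prod_i(1+bN_{v,i})^{1/2}}{(1+bN_v)^{S-1/2}},\qquad \sigma(b)^2=\frac{(1+bN_{u,j})\,(1+b(N_u-N_{u,j}))}{(1+bN_u)^3}.$$
Consider the tasks whose log-likelihood is within $1/b$ of the maximum. Lemma 1 shows that this set has volume of order $V(b)$, and width of order $\sigma(b)$ in the coordinate $P_{u,j}$. The function $V$ is strictly decreasing on $[0,1]$ by Lemma 2, and $V(0)=1$. Define
$$\beta=\max\{b\in(0,1]:KV(b)\ge1\},\qquad R=KV(\beta)=\max\{1,KV(1)\},\qquad \varepsilon=\frac{\sigma(\beta)}{\sqrt R}.\tag{1}$$

We call a prompt *$\gamma$-regular* if $N_{v,i}\ge\gamma N$ for all $v,i$. For any fixed chain with positive entries, there is a $\gamma>0$ such that its prompts are $\gamma$-regular with probability tending to one.

### 3.1. Analysis of ICL Task Retrieval

Let $k^*$ index the pretraining task of largest likelihood. It is almost surely unique.

**Theorem 1.** *For every prompt and every $K\ge2$,*
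$$\mathbb E[1-\alpha_{k^*}]\asymp\beta,\qquad \mathbb E[\alpha_{k^*}]\asymp1/R.$$
*In particular, $\mathbb E|f^*_{K,j}(s)-P^{(k^*)}_{u,j}|\lesssim\beta$. If $\beta<1$, then $\beta^d\lesssim KV(1)\lesssim\beta$.*

Appendix B contains the proof.

- Along any sequence of prompts and task counts, $\alpha_{k^*}\to1$ in probability if and only if $KV(1)\to0$. Likewise, $\alpha_{k^*}\to0$ if and only if $KV(1)\to\infty$.
- Theorem 1 of Li et al. gives exponential decay in terms of a realized likelihood gap. That gap is random and can be small. After averaging over the tasks, the residual mass on regular prompts has order $\min\{1,K^{2/d}/n\}$, by Theorem 4(i).

**Takeaway:** The posterior selects a single pretraining task exactly when $K\ll1/V(1)$. For regular prompts of a binary first-order chain, this means $K\ll n$.

### 3.2. Analysis of ICL Task Learning

**Analysis of the Bayes predictor.** The quantity $\varepsilon$ describes the error on both sides of this threshold.

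**Theorem 2** (Main theorem)**.** *For every prompt $s$, every $j\in[S]$ and every $K\ge2$, the following hold over the draw of the tasks.*

*(i) For all $x\ge1$, with probability at least $1-3e^{-x}$,*
$$|f^*_{K,j}(s)-f^*_{\mathrm{unif},j}(s)|\le C\varepsilon x.$$

*(ii) We have $\operatorname{Var}f^*_{K,j}(s)\ge c\varepsilon^2$. Moreover, $|f^*_{K,j}(s)-f^*_{\mathrm{unif},j}(s)|\ge c\varepsilon$ with probability at least $c$.*

*(iii) We have*
$$\big\|f^*_{K,j}(s)-f^*_{\mathrm{unif},j}(s)\big\|_{L^2}\asymp\varepsilon,\qquad \big\|f^*_{K,j}(s)-\hat P_{u,j}\big\|_{L^2}\asymp\varepsilon+\frac{|S\hat P_{u,j}-1|}{N_u+S}.$$

The proof is in Appendix C.1. Section 4 evaluates $\varepsilon$, with the following result in the basic case.

**Corollary 1.** *Let $S=2$ and $m=1$, and let constants depend on $\gamma$. If $N_u\ge\gamma(n-1)$, then for all $K,n\ge2$,*
$$\big\|f^*_{K,j}(s)-\hat P_{u,j}\big\|_{L^2}\lesssim\min\{K^{-1/3},\,n^{1/4}K^{-1/2}\}+\frac1n.$$
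*If $s$ is $\gamma$-regular, then $\|f^*_{K,j}(s)-f^*_{\mathrm{unif},j}(s)\|_{L^2}\asymp K^{-1/2}$.*

- The first term of the bound is attained by the periodic prompts $112112\cdots$ ending in $1$. For large $n$, these satisfy the balance assumption of Li et al. for any fixed $\gamma<1/3$.
- Li et al. bound the finite-prior error by a multiple of $\sqrt{x/(K\rho(s))}$, where $\rho(s)$ is typically exponentially small. Under their condition on $K$, inequality (5) below applies. Up to constants, it improves their bound by the factor $\sigma(1)\sqrt{\max_P\mathbb P(s\mid P)}$.
- The posterior uncertainty left by the prompt has order $\sigma(1)$. We have $\varepsilon=o(\sigma(1))$ if and only if $KV(1)\to\infty$. For fixed $K$, lengthening a regular prompt therefore leads to retrieval.
- There are at most $n^{S^{m+1}}$ count tables at length $n$. By a union bound, with probability $1-\delta$, the error in (i) is at most $C\varepsilon\log(n/\delta)$ simultaneously for all prompts of all lengths. This covers prompts that depend on the pretraining tasks.

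**Analysis of pretrained transformers.** Following Li et al., we model a PT as a minimizer of $\mathcal L$ over a class $\mathcal F$ that contains $f^*_{\rm unif}$. No other property of the architecture is used.

**Theorem 3.** *Let $f^*_{\rm unif}\in\mathcal F$, and let $\hat f\in\mathcal F$ satisfy $\mathcal L(\hat f)\le\inf_{\mathcal F}\mathcal L+\varepsilon_{\rm opt}$. Put $D(s)=\|\hat f(s)-f^*_{\rm unif}(s)\|_\infty$. Constants may also depend on $\mu_{\min}$.*

*(i) If $\hat T\le n<T$ and $s$ is uniform on $[S]^n$, independently of the tasks, then*
$$\mathbb E\,D(s)^2\lesssim\frac{(nT)^{d/2}}K+n^{d/2}\,T\,\varepsilon_{\rm opt}.$$

*(ii) Let $\varepsilon_{\rm opt}=0$ and $\hat T\le T/2$. Draw a length uniformly from $\{\hat T,\dots,T-1\}$, and draw $s$ of that length from a fresh task. For every $a>0$,*
$$\mathbb P\big(D(s)>a/\sqrt T\big)\lesssim(1+a^{-2})\,T^{d/2}/K.$$

*(iii) There is a constant $n_0$ with the following property. Whenever $\hat T\le T/2$, $\max\{\hat T,n_0\}\le n<T$ and $K\ge2$, there is a compact class $\mathcal F\ni f^*_{\rm unif}$, not depending on the sampled tasks, such that with probability at least $c$ every minimizer satisfies*
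$$D(s)^2\ge c\min\{1,(nT)^{d/2}/K\}$$
*on at least half of the prompts in $[S]^n$.*

The proof is in Appendix C.2.

- Take $S=2$, $m=1$ and $\varepsilon_{\rm opt}=0$. By (i) and Markov's inequality, outside an event of probability $\delta$,
$$\|\hat f(s)-\hat P_{u,\cdot}\|_\infty\lesssim\sqrt{\frac{nT}{K\delta}}+\frac1{\gamma n}\qquad\text{whenever }N_u\ge\gamma(n-1).$$
Theorem 4 of Li et al. assumes $K\gtrsim T^22^T$, and its hidden constant contains $2^{T/2}$.
- Part (ii) shows that $K\gg T^{d/2}$ suffices at a typical position of a fresh task, even for accuracy $o(T^{-1/2})$.
- The class in (iii) is constructed for the lower bound. It shows that the assumption $f^*_{\rm unif}\in\mathcal F$ gives nothing stronger than (i) for exact minimizers. A particular small architecture may need fewer tasks.

**Takeaway:** Polynomial diversity suffices for task learning. For binary first-order chains, the threshold is $K\asymp n$ for the Bayes predictor on regular prompts. It is $K\asymp nT$ for a guarantee on uniform prompts, at a prescribed position, over all admissible classes.

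## 4. Explicit Rates for Multi-State Higher-Order Markov Chains

**Theorem 4.** *Constants in (i) and (ii) may also depend on $\gamma$.*

*(i) For every $\gamma$-regular prompt,*
$$V(1)\asymp n^{-d/2},\qquad\beta\asymp\min\Big\{1,\frac{K^{2/d}}n\Big\},\qquad\varepsilon\asymp\min\Big\{K^{-1/d},\sqrt{\frac{n^{d/2-1}}K}\Big\}.$$

*(ii) For every prompt with $N_u\ge\gamma N$ and every $j$,*
$$\big\|f^*_{K,j}(s)-\hat P_{u,j}\big\|_{L^2}\lesssim\min\Big\{K^{-1/(2d-1)},\sqrt{\frac{n^{d-3/2}}K}\Big\}+\frac1n.$$
*If $\gamma<2/(S^m+1)$ and $n\ge n_0(\gamma,S,m)$, the maximum of the left side over these $s$ and $j$ has the order of the right side.*

*(iii) Let $n\to\infty$ and $K=K(n)$. Then*
$$\max_{s\in[S]^n,\ j}\big\|f^*_{K,j}(s)-f^*_{\mathrm{unif},j}(s)\big\|_{L^2}\to0\quad\Longleftrightarrow\quad\frac K{n^{d-S+1}}\to\infty.$$

Appendix D contains the proof. Corollary 1 is the case $d=2$ of (i) and (ii). The prompt assumption in (ii) is that of Theorem 5(ii) of Li et al. Under it, the number of tasks needed for a fixed accuracy does not grow with $n$. Part (iii) gives the exact cost of dropping the assumption.

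## 5. Conclusions

Two explicit functions of the transition counts determine the order of the Bayes predictor's error at every level of task diversity. They give polynomial thresholds with matching converses, for the Bayes predictor and for constrained minimizers. We have not optimized the dependence of the constants on $S$ and $m$, and our results do not address training dynamics. Growing alphabets and thresholds for specific architectures are left open.

# Appendices

## A. Geometry of the Likelihood

Fix $s$ and $j$. Write $\varphi(P)=P_{u,j}$, $f_K=f^*_{K,j}(s)$ and $f=f^*_{\mathrm{unif},j}(s)$. The function
$$H(P)=\sum_{v,i:\,N_{v,i}>0}N_{v,i}\log(\hat P_{v,i}/P_{v,i})$$
is convex and nonnegative on $\Theta$, and $H(\hat P)=0$. Define
$$\mathcal C_t=\{H\le t\},\qquad F(t)=\Pi(\mathcal C_t),\qquad r(t)=\max_{\mathcal C_t}\varphi-\min_{\mathcal C_t}\varphi,$$
$$Z(b)=\int e^{-bH}d\Pi,\qquad d\Pi_b=\frac{e^{-bH}}{Z(b)}\,d\Pi.$$
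Since $e^{-H}$ is a nonconstant polynomial on $\Theta$, its level sets are null. Thus $F$ is continuous, $F(0)=0$ and $F(\infty)=1$.

Put $H_k=H(P^{(k)})$, $H_*=\min_kH_k$, $\varphi_k=\varphi(P^{(k)})$ and $W_b=\sum_ke^{-bH_k}$. Then
$$\alpha_k=\frac{e^{-H_k}}{W_1},\qquad f=\int\varphi\,d\Pi_1,\qquad\rho(s)=\mathbb P(s\mid\hat P)Z(1),\qquad\frac{\rho_K(s)}{\rho(s)}=\frac{W_1}{KZ(1)}.$$
The summands of $W_1$ lie in $[0,1]$, so the multiplicative Chernoff bound gives
$$\mathbb P\big(W_1<KZ(1)/2\big)\le e^{-KZ(1)/8}.\tag{2}$$

**Lemma 1.** *Let $b,t>0$ and $\lambda\ge1$.*

*(i) $F(\lambda t)\le\lambda^dF(t)$, $r(\lambda t)\le\lambda r(t)$ and $Z(b/\lambda)\le\lambda^dZ(b)$.*

*(ii) $F(1/b)\asymp Z(b)\asymp V(b)$.*

*(iii) There are sets $B_t^+,B_t^-\subset\mathcal C_t$, each of measure $8^{-d}F(t)$, on which $\varphi$ is within $r(t)/8$ of $\max_{\mathcal C_t}\varphi$ and $\min_{\mathcal C_t}\varphi$ respectively. Every real number is at distance at least $3r(t)/8$ from one of the sets $\varphi(B_t^\pm)$.*

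*(iv) $r(1/b)^2\asymp\operatorname{Var}_{\Pi_b}\varphi\asymp\sigma(b)^2$. If $b\le1$, then $\sigma(1)\lesssim\sigma(b)$ and $|\varphi-f|\lesssim\sigma(b)(1+bH)$ on $\Theta$.*

*Proof.* (i) Convexity gives $\hat P+(\mathcal C_{\lambda t}-\hat P)/\lambda\subset\mathcal C_t$. This proves the first two bounds. The third follows from
$$Z(b)=\int_0^\infty e^{-x}F(x/b)\,dx.$$

(ii) The same formula and (i) give $e^{-1}F(1/b)\le Z(b)\le(1+d!)F(1/b)$. The integral $Z(b)$ factors over contexts. With $a_i=bN_{v,i}$ and $a=bN_v$, the factor of $v$ is the Dirichlet integral
$$(S-1)!\;\frac{\prod_i\Gamma(a_i+1)}{\Gamma(a+S)}\cdot\frac{a^a}{\prod_ia_i^{a_i}},$$
where $0^0=1$. For fixed $\kappa>0$, Stirling's formula gives
$$\Gamma(x+\kappa)\asymp(1+x)^{\kappa-1/2}(x/e)^x\qquad\text{uniformly in }x\ge0.\tag{3}$$
Substituting (3) yields $Z(b)\asymp V(b)$.

(iii) Let $P^+$ and $P^-$ maximize and minimize $\varphi$ on the compact convex set $\mathcal C_t$. Take $B_t^\pm=P^\pm+(\mathcal C_t-P^\pm)/8$. Their images under $\varphi$ are intervals separated by $3r(t)/4$.

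(iv) By (i), $|\varphi-\varphi(\hat P)|\le r(1/b)(1+bH)$. Since $(1+x)^2e^{-x}\lesssim e^{-x/2}$,
$$\int(\varphi-\varphi(\hat P))^2d\Pi_b\lesssim r(1/b)^2\,\frac{Z(b/2)}{Z(b)}\lesssim r(1/b)^2.$$
This bounds the variance from above. By (ii), $\Pi_b(B^\pm_{1/b})\gtrsim1$, so (iii) gives the matching lower bound.

Under $\Pi_b$, the variable $\varphi$ has a Beta law with parameters $1+bN_{u,j}$ and $S-1+b(N_u-N_{u,j})$. Its variance therefore has order $\sigma(b)^2$.

Finally, the last display at $b=1$ gives $|f-\varphi(\hat P)|\lesssim r(1)$. The remaining claims follow because $r(1)\le r(1/b)$ for $b\le1$. ∎

Convexity limits how fast $F$ can grow. We also need a lower bound on its growth, and here we use that the counts come from a single path.

**Lemma 2.** *The function $V$ is strictly decreasing on $[0,1]$, and the following hold.*

*(i) For $0\le b'\le b\le1$, $\ V(b')/V(b)\gtrsim(1+bN)/(1+b'N)$.*

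*(ii) For $\lambda\ge1$, $\ \mathbb P(\beta H_*>\lambda)\le e^{-c\lambda R}$.*

*(iii) If $\beta<1$, then $\beta N\gtrsim1$.*

*Proof.* (i) Let $V_v$ be the factor of $V$ belonging to context $v$, and let $h(x)=(1+bx)/(1+b'x)$. The function $h$ is nondecreasing, $h\ge1$, and $h(x+1)\le2h(x)$. For every $v$,
$$\frac{V_v(b')}{V_v(b)}=\frac{h(N_v)^{S-1/2}}{\prod_ih(N_{v,i})^{1/2}}\ge h(N_v)^{(S-1)/2}\ge h(N_v)^{1/2}\ge1.$$
The last inequality is strict when $b'<b$ and $N_v>0$, which proves strict monotonicity.

Choose $v$ with $N_v\ge N/S^m$. Since $S\ge2$, some token $i$ leads from $v$ to a context $w\ne v$. Every occurrence of this transition, except possibly one at the end of the prompt, is followed by a transition out of $w$. Hence $N_{v,i}\le N_w+1$, and $h(N_{v,i})\le2h(N_w)$. Keeping only the factors of $v$ and $w$,
$$\frac{V(b')}{V(b)}\ge\frac{h(N_v)^{S/2}}{h(N_{v,i})^{1/2}}\,h(N_w)^{1/2}\ge\frac{h(N_v)}{\sqrt2}\ge\frac{h(N)}{\sqrt2\,S^m}.$$

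(ii) Put $t=\lambda/\beta$. The probability equals $(1-F(t))^K$, so it suffices to show that $-\log(1-F(t))\gtrsim\lambda V(\beta)$.

If $t\le N$, then (i) gives
$$F(t)\asymp V(1/t)\gtrsim V(\beta)\,\frac{1+\beta N}{1+N/t}\ge\frac{\lambda V(\beta)}2.$$

If $t>N$, then $F(t)\ge F(N)\asymp V(1/N)\asymp1$. Also $H\le N\max_{v,i}\log(1/P_{v,i})$ and $\Pi(P_{v,i}\le y)\le(S-1)y$, so $1-F(t)\le Sd\,e^{-t/N}$. Together, these two bounds give
$$-\log(1-F(t))\gtrsim\frac tN=\frac\lambda{\beta N}\gtrsim\lambda V(\beta).$$
The last step is (i) with $b'=0$.

(iii) Since $\prod_i(1+bN_{v,i})\ge1+bN_v$, we have
$$V_v(b)\ge(1+bN_v)^{1-S}.\tag{4}$$
If $\beta<1$, it follows that $(1+\beta N)^{-d}\le V(\beta)=1/K\le1/2$. ∎

The next lemma shows that, when few tasks fit the prompt, a single task controls the prediction with probability bounded below.

**Lemma 3.** *For each $R_0\ge1$ there are $v_0,c_0>0$, depending only on $R_0,S,m$, with the following property. Suppose that $0<b\le1$, $KV(b)\le R_0$ and $V(b)\le v_0$. Then there is an event of probability at least $c_0$, determined by $P^{(2)},\dots,P^{(K)}$, on which $H_k>1/b$ for all $k\ge2$ and*
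$$|f_K-\varphi_1|\le r(1/b)/8\qquad\text{for every value of }P^{(1)}\in\mathcal C_{1/b}.$$

*Proof.* Let $\Lambda\ge2$ be a constant, fixed below. By Lemma 1, $F(\Lambda/b)\le C\Lambda^dV(b)$. We take $v_0$ small enough that this is at most $1/2$. The event $E_0=\{bH_k>\Lambda\text{ for all }k\ge2\}$ then has probability at least $\exp(-2C\Lambda^dR_0)$.

On $E_0$, if $H_1\le1/b$, then for $k\ge2$,
$$\alpha_k\le e^{-(H_k-1/b)}\le e^{1-bH_k},\qquad|\varphi_k-\varphi_1|\le r(H_k)\le bH_k\,r(1/b).$$
Thus $|f_K-\varphi_1|\le e\,r(1/b)\,Q$, where $Q=\sum_{k\ge2}bH_ke^{-bH_k}$. Moreover,
$$\mathbb E[Q\mid E_0]\le2K\Lambda e^{-\Lambda/2}Z(b/2)\le CR_0\Lambda e^{-\Lambda/2}.$$
Fix $\Lambda$ so that the right side is at most $1/(16e)$. By Markov's inequality, $E_0\cap\{Q\le1/(8e)\}$ has probability at least $\mathbb P(E_0)/2$. This is the required event. ∎

## B. Proofs in Section 3.1

*Proof of Theorem 1.*

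**Step 1: Upper bound on $\mathbb E[1-\alpha_{k^*}]$.** We may assume $\beta<1$, so that $V(\beta)=1/K$. Put
$$I(t)=\int_t^\infty e^{-(y-t)}dF(y)=\int_0^\infty e^{-z}\big(F(t+z)-F(t)\big)dz.$$
Lemma 1(i) gives $I(t)\lesssim F(t)/t$ for $t\ge1$, and $I(t)\lesssim F(1)$ for $t<1$. For $1\le t\le1/\beta$, Lemma 2(i) and (iii) give
$$F(t)\asymp V(1/t)\lesssim\frac1K\cdot\frac{1+\beta N}{1+N/t}\lesssim\frac{\beta t}K.$$
For $t\ge1/\beta$, we have $F(t)/t\le\beta F(t)$. Hence $I(t)\lesssim\beta(F(t)+1/K)$ for all $t\ge0$.

Since $1-\alpha_{k^*}\le\sum_{k\ne k^*}e^{-(H_k-H_*)}$,
$$\begin{aligned}\mathbb E[1-\alpha_{k^*}]&\le K(K-1)\int I(t)(1-F(t))^{K-2}dF(t)\\&\lesssim\beta K(K-1)\int_0^1\Big(y+\frac1K\Big)(1-y)^{K-2}dy=2\beta.\end{aligned}$$

The bound on $F(t)$ at $t=1$ also gives $KV(1)\lesssim\beta$. Lemma 1(i) and (ii) give $KV(1)\gtrsim\beta^d$. The bound on the retrieval error follows from $|f_K-\varphi_{k^*}|\le1-\alpha_{k^*}$.

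**Step 2: Lower bound on $\mathbb E[1-\alpha_{k^*}]$.** Choose $t_0\le1/\beta$ with $F(t_0)=\min\{F(1/\beta),1/K\}\asymp1/K$. Split $[0,t_0]$ into $J=\lceil1/\beta\rceil$ equal intervals, with $F$-masses $p_1,\dots,p_J$. The probability that exactly two of the $H_k$ lie in $[0,t_0]$, both in the same interval, is
$$\binom K2(1-F(t_0))^{K-2}\sum_ip_i^2\gtrsim\frac{K^2F(t_0)^2}J\gtrsim\beta.$$
On this event the two smallest $H_k$ differ by at most one, so $1-\alpha_{k^*}\ge1/(1+e)$.

**Step 3: The largest weight.** Since $\alpha_{k^*}\le\min\{1,1/W_1\}$, inequality (2) gives $\mathbb E\alpha_{k^*}\lesssim1/R$. Conversely,
$$\alpha_{k^*}\ge\frac{e^{-\beta H_*}}{W_\beta}\ge\sum_k\frac{e^{-2\beta H_k}}{W_\beta^2}.$$
Restrict the $k$-th term to $\{H_k\le1/\beta\}$ and apply Jensen's inequality over the other tasks. This gives
$$\mathbb E\alpha_{k^*}\ge\frac{e^{-2}KF(1/\beta)}{(1+KZ(\beta))^2}\gtrsim\frac1R.\qquad∎$$

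## C. Proofs in Section 3.2

### C.1. Proof of Theorem 2

Let $Y_k=e^{-H_k}(\varphi_k-f)$. These variables are independent and centered, and $f_K-f=\sum_kY_k/W_1$. By Lemma 1(iv),
$$|Y_k|\lesssim\sigma(1),\qquad\mathbb EY_k^2\le Z(1)\operatorname{Var}_{\Pi_1}\varphi\lesssim Z(1)\sigma(1)^2.$$
Integrating over the set $B_1^\pm$ whose image is far from $f$ also gives $\mathbb EY_k^2\gtrsim Z(1)\sigma(1)^2$.

**Part (i), when $KZ(1)\ge8x$.** By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\sum_kY_k\Big|\lesssim\sigma(1)\big(\sqrt{KZ(1)x}+x\big).$$
Combining this with (2), with probability at least $1-3e^{-x}$,
$$|f_K-f|\lesssim\sigma(1)\sqrt{\frac x{KZ(1)}}.\tag{5}$$
In this case $KZ(1)\asymp R$. Since $\sigma(1)\lesssim\sigma(\beta)$, the right side is at most $C\varepsilon\sqrt x$.

**Part (i), when $KZ(1)<8x$.** Now $R\lesssim x$. Let $U=\sum_k\alpha_kH_k$. By Lemma 1(iv),
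$$|f_K-f|\lesssim\sigma(\beta)(1+\beta U).$$
The function $b\mapsto\log W_b$ is convex, and its derivative at $1$ is $-U$. Comparing this derivative with the slope of the chord over $[\beta/2,\beta]$ gives
$$\beta U\le2\log W_{\beta/2}-2\log W_\beta\le2\log W_{\beta/2}+2\beta H_*.$$

The summands of $W_{\beta/2}$ lie in $[0,1]$, so
$$\mathbb Ee^{W_{\beta/2}}\le\exp\big((e-1)KZ(\beta/2)\big)\le e^{CR}.$$
Hence $W_{\beta/2}\le CR+x\lesssim x$ with probability at least $1-e^{-x}$. By Lemma 2(ii), $\beta H_*\lesssim1+x/R$ with probability at least $1-e^{-x}$. On both events,
$$|f_K-f|\lesssim\sigma(\beta)\Big(1+\log x+\frac xR\Big)\lesssim\frac{\sigma(\beta)\,x}{\sqrt R}=\varepsilon x.$$
Here we used $R\ge1$ and $1+\log x\lesssim\sqrt x\lesssim x/\sqrt R$. This proves (i). Integrating its tail gives
$$\|f_K-f\|_{L^4}\lesssim\varepsilon.\tag{6}$$

**Part (ii), when $R$ is large.** Suppose $R>1$, so that $\beta=1$. Put
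$$X=\frac{\sum_kY_k}{KZ(1)},\qquad\xi=\frac{W_1}{KZ(1)}-1.$$
Then $f_K-f=X-(f_K-f)\xi$ and $\operatorname{Var}X\asymp\varepsilon^2$. The fourth central moment of $W_1$ is at most $3(KZ(1))^2+KZ(1)$, so $\|\xi\|_{L^4}\lesssim R^{-1/2}$. By (6) and Hölder's inequality,
$$\sqrt{\operatorname{Var}f_K}\ge c\varepsilon-C\varepsilon R^{-1/2}.$$
This proves the variance bound whenever $R$ exceeds a constant $R_0=R_0(S,m)\ge1$.

**Part (ii), when $R\le R_0$.** Take $v_0,c_0$ from Lemma 3. Write $t=1/\beta$, and define
$$E^+=\Big\{f_K\ge\max_{\mathcal C_t}\varphi-\frac{r(t)}4\Big\},\qquad E^-=\Big\{f_K\le\min_{\mathcal C_t}\varphi+\frac{r(t)}4\Big\}.$$
We claim that both events have probability bounded below.

Suppose first that $V(\beta)\le v_0$. For each $k$, consider the event that $P^{(k)}\in B_t^\pm$ and that the other tasks satisfy the event of Lemma 3 with $b=\beta$. It implies $E^\pm$. These $K$ events are disjoint, because on the $k$-th one only $P^{(k)}$ lies in $\mathcal C_t$. Hence
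$$\mathbb P(E^\pm)\ge c_0\,8^{-d}KF(t)\gtrsim1.$$

If instead $V(\beta)>v_0$, then $K\le R_0/v_0$ and $\Pi(B_t^\pm)\gtrsim v_0$. With probability bounded below, all $K$ tasks lie in $B_t^\pm$, which again implies $E^\pm$.

It follows that
$$\operatorname{Var}f_K\ge\mathbb P(E^+)\,\mathbb P(E^-)\,r(t)^2/4\gtrsim\sigma(\beta)^2\ge\varepsilon^2.$$
The probability statement in (ii) follows from (6) and the Paley–Zygmund inequality applied to $(f_K-f)^2$.

**Part (iii).** Let $z$ be any deterministic number. By (ii), $\|f_K-z\|_{L^2}\ge c\varepsilon$. By (6),
$$\big|\,\|f_K-z\|_{L^2}-|f-z|\,\big|\le C\varepsilon.$$
Together these give $\|f_K-z\|_{L^2}\asymp\varepsilon+|f-z|$. Take $z=f$ and $z=\hat P_{u,j}$, and note that $f-\hat P_{u,j}=(1-S\hat P_{u,j})/(N_u+S)$. ∎

### C.2. Proof of Theorem 3

**Step 1: Comparing the two mixtures.** We use the second-moment calculation for empirical mixtures, as in Goldfeld et al. (2019), and the mixture of Krichevsky & Trofimov (1981). Let
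$$\chi^2_\ell=\sum_{s\in[S]^\ell}\frac{(\rho_K(s)-\rho(s))^2}{\rho(s)}.$$
Independence of the tasks gives $\operatorname{Var}\rho_K(s)\le\mathbb P(s\mid\hat P)\rho(s)/K$, where $\hat P$ is the empirical tensor of $s$.

Let $\rho_{1/2}$ be the mixture over tasks with independent $\mathrm{Dirichlet}(1/2,\dots,1/2)$ rows. By (3),
$$\rho_{1/2}(s)\asymp\mathbb P(s\mid\hat P)\prod_v(1+N_v)^{-(S-1)/2}\ge\ell^{-d/2}\,\mathbb P(s\mid\hat P).$$
Since $\rho_{1/2}$ sums to one over $[S]^\ell$,
$$\mathbb E\chi_\ell^2\lesssim\ell^{d/2}/K.\tag{7}$$

For any $h:[S]^\ell\to[0,1]$, the Cauchy–Schwarz inequality gives
$$\sum(\rho-\rho_K)h\le\Big(\chi_\ell^2\sum\rho h\Big)^{1/2}\le\frac12\chi_\ell^2+\frac12\sum\rho h.$$
Therefore
$$\sum\rho h\le2\sum\rho_Kh+\chi_\ell^2.\tag{8}$$
This holds for each realization of the tasks, so $h$ may depend on them.

**Step 2: Excess loss.** For a predictor $g$, set
$$\mathcal E(g)=(T-\hat T)\big(\mathcal L(g)-\mathcal L(f_K^*)\big)=\sum_{\ell=\hat T}^{T-1}\sum_{s\in[S]^\ell}\rho_K(s)\,\mathrm{KL}\big(f_K^*(s)\,\|\,g(s)\big),$$
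and put $G=\mathcal E(f^*_{\rm unif})$. By the chain rule, $G$ is at most $\mathrm{KL}(\rho_K\|\rho)$ on $[S]^T$. Thus $G\le\chi_T^2$.

Since $f^*_{\rm unif}\in\mathcal F$, we have $\mathcal E(\hat f)\le G+T\varepsilon_{\rm opt}$. Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge2\|p-q\|_\infty^2$. With the triangle inequality, this yields
$$\sum_{\ell=\hat T}^{T-1}\sum_{s\in[S]^\ell}\rho_K(s)D(s)^2\le\mathcal E(\hat f)+G\le2\chi_T^2+T\varepsilon_{\rm opt}.\tag{9}$$

**Step 3: Parts (i) and (ii).** The Dirichlet integral gives
$$\rho(s)=\mu(s_{1:m})\prod_v\left[\binom{N_v+S-1}{S-1}\binom{N_v}{N_{v,1},\dots,N_{v,S}}\right]^{-1}.$$
The multinomial coefficient is largest at balanced counts. By Stirling's formula it is at most $CS^{N_v}(1+N_v)^{-(S-1)/2}$. Hence $S^{-n}\lesssim n^{d/2}\rho(s)$ for every $s\in[S]^n$.

Part (i) now follows from (8) with $h=D^2$, together with (9) and (7).

For (ii), apply (8) with $h=\mathbb I\{D>a/\sqrt T\}\le TD^2/a^2$ and average over $\ell$. Then use (9), (7) and $T-\hat T\ge T/2$.

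**Step 4: A lower bound on $G$.** Let $T$ be large, and put $\eta^2=T^{-1}\min\{1,T^{d/2}/K\}$. Fix a length $\ell\in[T/2,T-1]$.

With $\Pi$-probability bounded below, all entries of a task are at least $1/(2S)$. Under such a task, each successive block of $m+1$ new tokens equals a given word with conditional probability at least $(2S)^{-m-1}$. Comparison with a binomial variable shows that, for some constant $\gamma_0>0$, the $\gamma_0$-regular prompts of length $\ell$ have $\rho$-mass bounded below.

Fix such a prompt $s$ and take $j=1$. Then $V(1)\asymp T^{-d/2}$ and $\sigma(1)\asymp T^{-1/2}$. Let $E_s=\{|f_K-f|\ge c_1\eta\}$. We claim that, for a small constant $c_1$,
$$\mathbb E\big[\rho_K(s)\,\mathbb I_{E_s}\big]\gtrsim\rho(s).\tag{10}$$

Suppose first that $KV(1)\ge R_1$, a large constant. Then $\varepsilon\gtrsim\eta$, so $\mathbb P(E_s)\ge c$ by Theorem 2(ii). By (2), $R_1$ can be chosen so that $\mathbb P(\rho_K(s)<\rho(s)/2)\le c/2$. This proves (10) in this case.

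Suppose next that $KV(1)<R_1$. By symmetry of the tasks, the left side of (10) equals $\mathbb E[\mathbb P(s\mid P^{(1)})\,\mathbb I_{E_s}]$. This is $\rho(s)$ times the probability of $E_s$ when $P^{(1)}\sim\Pi_1$ and the other tasks are independent draws from $\Pi$.

For large $T$, Lemma 3 applies with $b=1$ and $R_0=R_1$. One of the sets $B_1^\pm$ has image at distance at least $3r(1)/8$ from $f$, and its $\Pi_1$-mass is bounded below. If $P^{(1)}$ lies in this set and the event of Lemma 3 occurs, then $|f_K-f|\ge r(1)/4\gtrsim\eta$. This completes the proof of (10).

Let $M\in[0,1]$ be the average over $\ell\in[T/2,T-1]$ of $\sum_s\rho_K(s)\mathbb I_{E_s}$, where $s$ ranges over the $\gamma_0$-regular prompts of length $\ell$. By (10), $\mathbb EM\ge2c_2$ for a constant $c_2>0$. Hence $\mathbb P(M\ge c_2)\ge c_2$. Since $\hat T\le T/2$, Pinsker's inequality gives $G\gtrsim T\eta^2M$. Therefore
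$$\mathbb P\big(G\ge c\min\{1,T^{d/2}/K\}\big)\ge c_2.\tag{11}$$

**Step 5: The class in part (iii).** Let
$$A=\big\{s\in[S]^n:\ |N_{v,i}-NS^{-m-1}|\le C_1\sqrt n\ \text{ for all }v,i\big\}.$$
Under the uniform law, each count is a sum of $m$-dependent indicators and has variance $O(n)$. By Chebyshev's inequality, $|A|\ge S^n/2$ for a suitable constant $C_1$.

For $n\ge n_0$ and $s\in A$, all entries of $f^*_{\rm unif}(s)$ are at least $1/(2S)$, and $Z(1)\asymp n^{-d/2}$. Bounding KL by $\chi^2$ also gives
$$\mathbb P(s\mid\hat P)\le S^{-N}\exp\Big(S\sum_{v,i}N_v(\hat P_{v,i}-1/S)^2\Big)\lesssim S^{-n}.$$
Thus $\mathbb E\rho_K(A)=\rho(A)\lesssim n^{-d/2}$. By Markov's inequality and (11), with probability at least $c_2/2$,
$$\rho_K(A)\le Cn^{-d/2}\qquad\text{and}\qquad G\ge c\min\{1,T^{d/2}/K\}.\tag{12}$$

Put $a=c_3\min\{1,(nT)^{d/2}/K\}^{1/2}$, with $c_3\le1/(4S)$ a small constant. Among predictors on lengths $\hat T,\dots,T-1$, define
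$$\mathcal F=\{f^*_{\rm unif}\}\cup\big\{g:\ \|g(s)-f^*_{\rm unif}(s)\|_\infty\ge a\text{ for all }s\in A\big\}.$$
This class is compact and deterministic. Minimizers exist because $\mathcal L$ is lower semicontinuous.

Let $g=f_K^*$, except at those $s\in A$ where $\|f_K^*(s)-f^*_{\rm unif}(s)\|_\infty<a$. At these prompts, put $g(s)=f^*_{\rm unif}(s)+a(e_1-e_2)$, where $e_1,e_2$ are standard basis vectors. Then $g\in\mathcal F$.

At each modified prompt, the entries of $g(s)$ are at least $1/(4S)$, and $\|g(s)-f_K^*(s)\|_\infty\le2a$. Hence $\mathrm{KL}(f_K^*(s)\|g(s))\lesssim a^2$. On the event (12),
$$\mathcal E(g)\le Ca^2\rho_K(A)\le C'c_3^2\min\{1,T^{d/2}/K\}<G,$$
provided $c_3$ is small enough. So $f^*_{\rm unif}$ is not a minimizer, and every minimizer satisfies $D\ge a$ on $A$. ∎

**Remark 1.** Li et al. also require $\mathcal F$ to contain the empirical Markov predictor. That predictor has infinite loss, since after a constant prompt it assigns probability zero to a possible token. Adding it to the class in Step 5 does not change the minimizers.

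## D. Proofs in Section 4

*Proof of Theorem 4.* Suppose that, uniformly in $b\in[0,1]$,
$$V(b)\asymp(1+bn)^{-p},\qquad\sigma(b)^2\asymp(1+bn)^{-q},$$
where $p>0$ and $0\le q\le p$. If $\beta<1$, then $1+\beta n\asymp K^{1/p}$ and $K\lesssim n^p$. If $\beta=1$, then $K\gtrsim n^p$. In both cases, (1) gives
$$\varepsilon^2\asymp\min\{K^{-q/p},\,n^{p-q}/K\}.\tag{13}$$

**Part (i).** A regular prompt has $p=d/2$ and $q=1$, which gives $V(1)$ and $\varepsilon$. The formula for $\beta$ follows from the two cases above and Lemma 2(iii).

**Upper bounds in (ii) and (iii).** Write $y=1+\beta N_u$ and $\sigma=\sigma(\beta)$. Then $\varepsilon\le\sigma\le y^{-1/2}\le1$. Since
$$\prod_i(1+\beta N_{u,i})\ge(1+\beta N_{u,j})\big(1+\beta(N_u-N_{u,j})\big)=\sigma^2y^3,$$
we have $V_u(\beta)\ge\sigma y^{2-S}$. Applying (4) to the other contexts gives
$$\varepsilon^2=\frac{\sigma^2}{KV(\beta)}\le\frac{\sigma\,y^{S-2}(1+\beta N)^{d-S+1}}K.\tag{14}$$

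If $N_u\ge\gamma N$, the right side is at most $C\sigma y^{d-1}/K$. Using $\sigma\le y^{-1/2}$ and $y\le n$, we get $\varepsilon^2\lesssim n^{d-3/2}/K$. Using instead $y\le\sigma^{-2}$, we get
$$\varepsilon^2\lesssim\sigma^{3-2d}/K\le\varepsilon^{3-2d}/K,$$
so $\varepsilon\lesssim K^{-1/(2d-1)}$. Theorem 2(iii) now gives the upper bound in (ii).

For an arbitrary prompt, (14) and $y\le\varepsilon^{-2}$ give $\varepsilon^{2S-2}\le n^{d-S+1}/K$. This proves sufficiency in (iii).

**Lower bound in (ii).** Join each context $v$ to the $S$ contexts that can follow it. This is the de Bruijn graph, and it has a Hamiltonian cycle because de Bruijn sequences exist for all $S$ and $m$.

Let $u=1^m$. Follow the cycle repeatedly, taking the loop at $u$ once in each round, and choose a window of length $n$ that ends in $u$. Then $N_u/N\to2/(S^m+1)$, so the prompt is admissible for large $n$.

The context $u$ has exactly two nonzero counts, and every other context has exactly one. All these counts have order $n$. For $j=1$, formula (13) applies with $p=d-1/2$ and $q=1$, which gives the first term in (ii). The constant prompt has smoothing bias $(S-1)/(N+S)$, which gives the term $1/n$ by Theorem 2(iii).

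**Necessity in (iii).** On the Hamiltonian cycle, the predecessor and successor of $1^m$ have the forms $i1^{m-1}$ and $1^{m-1}i'$. An edge leads from the first to the second, so skipping $1^m$ leaves a cycle through all the other contexts. Follow this shorter cycle, and move to $1^m$ only at the final step.

Then $N_u=0$. Every other context has one count of order $n$, and its remaining counts are at most one. Formula (13) applies with $p=d-S+1$ and $q=0$, giving
$$\varepsilon^2\asymp\min\{1,\,n^{d-S+1}/K\}.$$
By Theorem 2(iii), the error on this prompt tends to zero only if $K/n^{d-S+1}\to\infty$. ∎
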